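# On the Attainable Breakdown Profiles of Multivariate Location and Scatter Functionals

Claude

*Autonomous unpublished manuscript*

Running title: *Attainable Breakdown Profiles*

ABSTRACT. The breakdown profile of a functional lists, for each $r$, the fraction $\epsilon_r$ of contamination it withstands when the contamination is not concentrated near subspaces of dimension less than $r$. We determine all profiles with positive entries that an equivariant functional can guarantee at smooth distributions on $\mathbb R^q$, both for shape and for location and scatter. For shape, the only constraint besides monotonicity is $\epsilon_r+\epsilon_{q-r}\le 1$. Tyler's M-functional, its symmetrized version and the t M-functionals with $\nu\ge1$ satisfy the corresponding constraints with equality, so a gain for one dimension forces a loss for another. We also find a property that forces a low breakdown point. Let $q\ge2$, and suppose that an affine equivariant functional of location and scatter is defined and continuous in total variation at all densities, and that pooling two densities with the same fit preserves the fit. Then on densities it is an M-functional, and $\epsilon_r\le r/q$. Among distribution-free functionals of shape, the same assumptions characterize Tyler's functional on densities.

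Keywords and phrases: breakdown, convex level sets, coplanar contamination, equivariance, M-functionals, scatter matrix, tight contamination.

## 1 Introduction

The M-estimates of multivariate location and scatter studied by Maronna (1976) and Stahel (1981) have breakdown points of at most $1/q$ in dimension $q$. The estimates of Stahel (1981), Donoho (1982) and Davies (1987) come close to $1/2$, which is the limit set by equivariance, cf. Davies & Gather (2005). Judged by this one number, the M-estimates are far from optimal.

Tyler (1986) traced their breakdown to contamination near low-dimensional subspaces and asked whether the low breakdown point is necessarily a defect. Dümbgen & Tyler (2005) quantified the role of the dimension. They showed that the scatter functional of Tyler (1987) withstands any fraction below $r/q$ if the contamination is not concentrated near subspaces of dimension less than $r$. For $r>q/2$ this exceeds one half. Can a high breakdown functional do as well against such contamination? More generally, which combinations of restricted breakdown points are possible?

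The optimality results closest to these questions restrict the class of competitors. Adrover (1998) studies minimax bias among M-estimates. Hardt & Moitra (2013) give evidence that the ratio of dimensions is a barrier for polynomial time subspace recovery; see Lerman & Zhang (2026) for the behavior of Tyler's estimate at that threshold. Here we allow every equivariant functional.

In section 2 we answer both questions for functionals with a positive breakdown point. At smooth distributions, the restricted breakdown points for complementary dimensions sum to at most one. This extends the trade-off between explosion and implosion of a univariate scale, cf. Huber (1981). Conversely, all positive thresholds that obey this inequality and the obvious order relations are guaranteed simultaneously by a single weakly continuous functional. We also describe exactly where an optimal functional is locally bounded.

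In section 3 we show that the three functionals studied by Dümbgen & Tyler (2005) attain equality. For Tyler's functional and the t functionals, no equivariant competitor is locally bounded on a strictly larger set of distributions.

In section 4 we ask why M-functionals occupy their particular place among the optimal profiles. We assume no estimating equation. Apart from equivariance and continuity on densities, we require only that two populations with the same fit keep this fit when pooled. We prove that this implies both the classical form of the M-equations and the bound $r/q$.

The appendix contains the proofs.

## 2 Breakdown profiles

We treat two problems together.

**(S) Shape.** Here $N:=q\ge2$, and distributions have no mass at the origin. The group $G$ consists of the $N\times N$ matrices with determinant $\pm1$. The parameter space $\Theta$ consists of the positive definite matrices with determinant one. Put $y:=x$.

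**(LS) Location and scatter.** Here $N:=q+1$ and $y:=(x^\top,1)^\top$. The affine group $G$ and the parameter space $\Theta$ consist, respectively, of the matrices
$$\begin{pmatrix}A&a\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix},$$
with $A$ nonsingular and $\Sigma$ positive definite.

A *functional* $T$ assigns values in $\Theta$ to the members of a $G$-invariant class of distributions on $\mathbb R^q$, with
$$T(gP)=g\,T(P)\,g^\top\qquad(g\in G).$$
It is *bounded* on a family of distributions if it is defined there and its values lie in a compact subset of $\Theta$.

Let $\mathcal Q$ be the set of distributions on the projective space of lines through the origin in $\mathbb R^N$. It is compact and metrizable under weak convergence. For $x\sim P$, let $\Pi P\in\mathcal Q$ be the distribution of the line through $y$. In (S), a functional is *distribution-free* if it depends on $P$ only through $\Pi P$.

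The letters $U,V,W$ denote linear subspaces of $\mathbb R^N$ with dimension between $1$ and $N-1$. We call $P$ *smooth* if $\Pi P(V)=0$ for all $V$. In (LS), $V$ is *at infinity* if $V\subset\mathbb R^q\times\{0\}$. Every other $V$ represents an affine subspace of $\mathbb R^q$ of dimension $\dim V-1$.

A family $\mathcal H$ of distributions has *rank at least $r$* if every element of the closure of $\Pi\mathcal H$ vanishes on all subspaces of dimension less than $r$. These are the restrictions on contamination used by Dümbgen & Tyler (2005). For $1\le r<N$, let $\epsilon_r(P)$ be the supremum of all $\epsilon\in[0,1]$ such that $T$ is bounded on
$$\{(1-\epsilon')P+\epsilon'H:\ 0\le\epsilon'\le\epsilon,\ H\in\mathcal H\}\tag{1}$$
for every family $\mathcal H$ of rank at least $r$, with $\sup\emptyset:=0$. Thus $\epsilon_1(P)$ is the usual contamination breakdown point.

In (LS), define $\epsilon^\circ_r(P)$ in the same way using only tight families $\mathcal H$. In (S), put $\epsilon_r^\circ(P):=\epsilon_r(P)$. These numbers form the *breakdown profile* of $T$ at $P$. Both sequences are nondecreasing, and $\epsilon_r\le\epsilon_r^\circ$.

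**Theorem 1** *For any functional and any smooth $P$ and $P'$,*
$$\epsilon_r(P)+\epsilon^\circ_{N-r}(P')\le1\qquad(1\le r<N).$$

In particular, no entry of the profile at a smooth $P$ exceeds $1-\epsilon_1(P)$. If the breakdown point is $1/2$, then every entry equals $1/2$.

Call a pair of nondecreasing sequences $(a_r)$ and $(c_r)$, $1\le r<N$, a *feasible profile* if
$$0<a_r\le c_r\quad\text{and}\quad a_r+c_{N-r}\le1\quad\text{for all }r,$$
with $a_r=c_r$ in (S). Call it *maximal* if $a_r+c_{N-r}=1$ for all $r$. Every feasible profile lies below a maximal one. In (LS), replace $c_r$ by $1-a_{N-r}$. In (S), replace $a_r$ by $(a_r+1-a_{N-r})/2$.

Given a feasible profile, let $b(V):=a_{\dim V}$ if $V$ is at infinity and $b(V):=c_{\dim V}$ otherwise. Put
$$\mathcal D_b:=\{Q\in\mathcal Q:\ Q(V)<b(V)\text{ for all }V\}.$$
The next result shows that there are no constraints beyond those already found.

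**Theorem 2** *For every feasible profile, $\mathcal D_b$ is open and there is a continuous equivariant map $\bar T:\mathcal D_b\to\Theta$. The functional $T(P):=\bar T(\Pi P)$ satisfies*
$$\epsilon_r(P)\ge a_r\quad\text{and}\quad\epsilon_r^\circ(P)\ge c_r\tag{2}$$
*for all $r$ and all smooth $P$. If the profile is maximal, equality holds throughout.*

For example, let $N\ge3$ and $0<\alpha\le1/2$. There is a functional which, at all smooth distributions, has breakdown point $\alpha$ and withstands any fraction below $1-\alpha$ of contamination of rank greater than $N/2$. In (S), the average of the entries of a profile is at most $1/2$, with equality exactly for the maximal profiles.

To describe the sources of breakdown, define the *domain* $D(T)$ as the set of all $Q\in\mathcal Q$ having a neighborhood $\mathcal O$ such that $T$ is bounded on $\{P:\Pi P\in\mathcal O\}$. The domain is open and $G$-invariant.

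**Theorem 3** *Let $T$ be any functional.*

*(a) If $D(T)\supset\mathcal D_b$ for a maximal profile, then $D(T)=\mathcal D_b$.*

*(b) If $D(T)$ is convex, then $D(T)\subset\mathcal D_b$ for some maximal profile.*

Each $\mathcal D_b$ is convex. Hence the convex domains that cannot be enlarged are precisely the sets $\mathcal D_b$ belonging to maximal profiles.

### 2.1 *Finite sample properties.*

The argument for (2) applies to any $P$ with $\Pi P\in\mathcal D_b$ and gives
$$\epsilon_r(P)\ \ge\ \inf_{\dim V\ge r}\frac{b(V)-\Pi P(V)}{1-\Pi P(V)}.$$
If $P_n$ is the empirical distribution of $n>(N-1)/a_1$ points in general position, then $\Pi P_n(V)\le(N-1)/n$ for all $V$. Thus $T(P_n)$ is defined, and $\epsilon_r(P_n)\ge a_r-(N-1)/n$. The construction of $T$ involves an integral over $G$, and we do not claim that it can be computed efficiently.

## 3 The M-functionals

Tyler's functional is the solution $\Sigma$, with determinant one, of
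$$q\,E_P\Big[\frac{xx^\top}{x^\top\Sigma^{-1}x}\Big]=\Sigma .$$
It exists uniquely and is continuous in $\Pi P$ whenever $\Pi P(V)<\dim V/q$ for all $V$; see Dümbgen & Tyler (2005, Propositions 1 and 2).

For real $\nu\ge1$, the t functional $(\mu,\Sigma)$ solves
$$E_P\Big[\frac{z}{\nu+|z|^2}\Big]=0,\qquad E_P\Big[\frac{zz^\top}{\nu+|z|^2}\Big]=\frac{I}{q+\nu},\qquad z:=\Sigma^{-1/2}(x-\mu).\tag{3}$$
It exists uniquely and is weakly continuous whenever $P(L)<(\dim L+\nu)/(q+\nu)$ for all proper affine subspaces $L$; see Kent & Tyler (1991) and Dümbgen, Pauly & Schweizer (2015).

The symmetrized functional $\Sigma_s$ of Dümbgen (1998) is Tyler's functional applied to the distribution of $x-x'$ given $x\ne x'$, where $x,x'\sim P$ are independent. We define its profile with the contaminating families of (LS). Since it estimates shape only, the inequality of Theorem 1 applies to it for $r<q$.

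**Theorem 4** *Let $P$ be smooth.*

*(a) Tyler's functional has the maximal profile $\epsilon_r(P)=r/q$. Its domain is the corresponding set $\mathcal D_b$.*

*(b) For real $\nu\ge1$, the t functional has the maximal profile*
$$\epsilon_r(P)=\frac r{q+\nu},\qquad\epsilon_r^\circ(P)=\frac{r-1+\nu}{q+\nu}.$$
*Its domain is the corresponding set $\mathcal D_b$.*

*(c) For $1\le r<q$, the symmetrized functional satisfies*
$$\epsilon_r(P)=1-\sqrt{1-r/q},\qquad\epsilon^\circ_{q+1-r}(P)=\sqrt{1-r/q}.$$

The values $r/q$ and, for integer $\nu$, $r/(q+\nu)$ appear in Dümbgen & Tyler (2005). So do the end values $1-\sqrt{1-1/q}$ and $\sqrt{1/q}$ of the two sequences in (c). Theorems 1 and 3 add their optimality. A functional that improves one of these entries must lose at least as much in the complementary entry.

A change of profile need not affect the behavior near a given model.

**Corollary 5** *Let $P_0$ be smooth. Let $S$ be Tyler's functional in (S), or a t functional with $\nu\ge1$ in (LS). For every feasible profile there is a functional that satisfies (2), is weakly continuous wherever $\Pi P\in\mathcal D_b$, and equals $S$ on a weak neighborhood of $P_0$.*

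Under sampling from $P_0$, the two estimates coincide with probability tending to one. They therefore have the same asymptotic efficiency at $P_0$.

## 4 Functionals with the pooling property

Identify densities with their distributions, and consider the following conditions.

(C) $T$ is defined at all Lebesgue densities and is continuous on this set in total variation.

(P) For all densities $P$ and $P'$, if $T(P)=T(P')$, then $T((P+P')/2)=T(P)$.

The *pooling property* (P) holds for the unique solution of any equation $E_P\psi(x,\theta)=0$ and for the unique minimizer of any criterion $E_P\rho(x,\theta)$. In the literature on elicitation it is known as convexity of level sets, cf. Osband (1985). Converses for real-valued functionals are given by Lambert, Pennock & Shoham (2008) and Steinwart et al. (2014). The vector-valued case is more delicate, see Frongillo & Kash (2015). Equivariance leads to the following converse.

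**Theorem 6** *Let $q\ge2$, and let $T$ satisfy (C) and (P).*

*(a) In (S), if $T$ is distribution-free, then it equals Tyler's functional at every density.*

*(b) In (LS), there are bounded functions $u,v,w$ on $(0,\infty)$, with $v$ and $w$ nondecreasing and $v\ge0$, such that for every density $P$, $T(P)$ is the unique solution $(\mu,\Sigma)$ of*
$$E_P[u(s)e]=0,\qquad E_P[v(s)(ee^\top-I/q)]=0,\qquad E_P[w(s)]=0.\tag{4}$$
*Here $z:=\Sigma^{-1/2}(x-\mu)$, $s:=|z|$ and $e:=z/s$. Moreover, $\epsilon_r(P)\le r/q$ for every density $P$ and every $r$.*

The equations (4) have the general form considered by Huber (1981). Their form and the monotonicity of $v$ and $w$ are conclusions here, not assumptions.

Consequently, if an affine equivariant functional satisfies (C) and has a breakdown point above $1/q$ at even one density, then there are two populations with identical fits whose equal mixture has a different fit. Such a functional cannot be the unique minimizer of an expected loss in $(\mu,\Sigma)$.

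### 4.1 *Sharpness.*

Theorem 2 shows that (P) cannot be dropped. The t functional with $\nu=1$ satisfies (C) and (P) and has $\epsilon_r=r/(q+1)$. So the bound in Theorem 6.b is sharp up to the factor $1+1/q$. We do not know whether it can be replaced by $r/(q+1)$.

## Appendix

We write $g_k\to\infty$ if $(g_k)$ eventually leaves every compact subset of $G$. In that case a functional cannot be bounded on both $(P_k)$ and $(g_k^{-1}P_k)$, because $g\mapsto gg^\top$ is a proper map of $G$ onto $\Theta$.

**Proof of Theorem 1.** We refine the classical comparison of two coordinate systems, cf. Davies & Gather (2005). Let $V:=\mathbb R^r\times\{0\}$ and $W:=\{0\}\times\mathbb R^{N-r}$, with coordinate projections $\pi_V$ and $\pi_W$. Let $g_k\in G$ be the positive multiple of $\operatorname{diag}(kI_r,I_{N-r})$ in $G$. For $0<m<1$, put $P_k:=(1-m)P+m\,g_kP'$. Then
$$\Pi P_k\to(1-m)\Pi P+m\,\pi_V\Pi P',\qquad \Pi g_k^{-1}P_k\to(1-m)\,\pi_W\Pi P+m\,\Pi P'.\tag{5}$$

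By smoothness, $\pi_V\Pi P'$ vanishes on all proper subspaces of $V$. Hence $\{g_kP'\}$ has rank at least $r$. Likewise $\{g_k^{-1}P\}$ has rank at least $N-r$, and in (LS) it is tight.

If the assertion failed, we could choose $m<\epsilon_r(P)$ with $1-m<\epsilon^\circ_{N-r}(P')$. Then $T$ would be bounded on both $(P_k)$ and $(g_k^{-1}P_k)$, which is impossible. $\square$

The same argument shows that, for smooth $P$ and $P'$, the two limits in (5) never both belong to $D(T)$. The next lemma uses a limiting argument going back to Furstenberg (1963).

**Lemma 7** *Fix a feasible profile. Suppose that $Q_k\to Q\in\mathcal D_b$, $g_k\to\infty$ and $g_kQ_k\to Q'$. Then $Q'(V)>b(V)$ for some $V$.*

**Proof of Lemma 7.** Along a subsequence, $g_k/\|g_k\|\to A\ne0$. Let $V$ be the range and $W$ the kernel of $A$.

In (S), $\det A=0$. In (LS), we may assume that $\|g_k\|$ either tends to infinity or stays bounded. In the first case the last row of $A$ vanishes, so $V$ is at infinity. In the second case $A$ is singular because $g_k\to\infty$, and its last row shows that $W$ is at infinity. Since $\dim V+\dim W=N$, feasibility gives $b(V)+b(W)\le1$ in all cases.

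On compact sets of lines not contained in $W$, the maps $g_k$ converge uniformly to the map induced by $A$. The portmanteau theorem therefore yields
$$Q'(V)\ge1-Q(W)>1-b(W)\ge b(V).\qquad\square$$

**Proof of Theorem 2.** Suppose that $Q_k\to Q$ and $Q_k(V_k)\ge b(V_k)$. We may assume that $V_k\to V$ in a Grassmann manifold. Being at infinity is a closed condition and $a_r\le c_r$, so $b$ is lower semicontinuous. Thus $Q(V)\ge\limsup Q_k(V_k)\ge b(V)$, and $\mathcal D_b$ is open.

We now use the averaging method for proper group actions, cf. Palais (1961). Let $\phi(Q)$ be the distance from $Q$ to $\mathcal Q\setminus\mathcal D_b$ in a metric for $\mathcal Q$. For $\eta>0$, the set $\{\phi\ge\eta\}$ is a compact subset of $\mathcal D_b$. By Lemma 7, for compact $\mathcal K\subset\mathcal D_b$,
$$\{g\in G:\ \phi(g^{-1}Q)\ge\eta\text{ for some }Q\in\mathcal K\}\quad\text{is compact.}\tag{6}$$
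Hence $M(Q):=\max_g\phi(g^{-1}Q)$ is positive, continuous and invariant on $\mathcal D_b$. With $dg$ denoting left Haar measure, let $\bar T(Q)\in\Theta$ be the positive multiple of
$$\int_G\big[\phi(g^{-1}Q)-M(Q)/2\big]^+\,gg^\top\,dg$$
that lies in $\Theta$. By (6), the integrand has compact support, locally uniformly in $Q$. So the integral is positive definite and continuous in $Q$. Left invariance of $dg$ gives $\bar T(hQ)=h\bar T(Q)h^\top$ for $h\in G$.

Let $P$ be smooth, let $\mathcal H$ have rank at least $r$, and let $\epsilon<a_r$. Consider the closure of the image under $\Pi$ of the family (1). Each of its elements $Q$ satisfies $Q(V)=0$ if $\dim V<r$, and $Q(V)\le\epsilon<b(V)$ otherwise. The closure is thus a compact subset of $\mathcal D_b$, and $T$ is bounded on (1).

If $\mathcal H$ is tight, these $Q$ have no mass at infinity, so $\epsilon<c_r$ suffices. This proves (2), and it does so for any functional with $D(T)\supset\mathcal D_b$. For a maximal profile, Theorem 1 gives equality. $\square$

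**Proof of Theorem 3.** For part (a), suppose that $Q\in D(T)$ and $Q(U)\ge b(U)$. By invariance, we may assume that $U$ is one of the spaces $V,W$ in (5), for a suitable $r$. The two cases are symmetric, so let $U=V$.

Since $D(T)$ is open, it contains a distribution $(1-m)\Pi P+mH$, where $b(V)<m<1$, $P$ is smooth, and $H$ is carried by $V$ and vanishes on its proper subspaces. Add an independent standard normal vector in $W$ to a random unit vector whose line has distribution $H$. The line through the sum has distribution $\Pi P'$ for a smooth $P'$, and $\pi_V\Pi P'=H$.

The first limit in (5) now lies in $D(T)$. The second gives mass $1-m<1-b(V)=b(W)$ to subspaces containing $W$, and mass zero to all others. Since $b$ is monotone under inclusion, it lies in $\mathcal D_b\subset D(T)$. This is impossible.

For part (b), assume that $D:=D(T)$ is nonempty. Being open, it contains $\Pi P$ for some smooth $P$. It is also closed under averaging, $Q\mapsto\int gQ\,\lambda(dg)$, for compactly supported distributions $\lambda$ on $G$. Indeed, split the support into finitely many pieces so small that each conditional average lies in the open set $D$, and use convexity.

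Put $b(U):=\sup_{Q\in D}Q(U)$. By invariance, this function is given by two nondecreasing sequences $(a_r)$ and $(c_r)$. They are positive since $D$ is open. Openness also gives $a_r\le c_r$, because a small rotation of $\mathbb R^N$ moves a subspace away from infinity.

Suppose that $a_r+c_{N-r}>1$, and take $V,W$ as in (5). By mixing with a smooth element of $D$, we find $Q,Q'\in D$ with $Q(V)=m$ and $Q'(W)=1-m$ for some $m\in(0,1)$. By openness we may assume that
$$Q=(1-m)\Pi P+mH,\qquad Q'=(1-m)H'+m\Pi P',$$
with $P,P'$ smooth, $H$ carried by $V$ and $H'$ carried by $W$. In (LS) we may also assume that $P$ and $H'$ have compact support in $\mathbb R^q$.

Averaging over the orthogonal group of $V$ makes both $H$ and $\pi_V\Pi P'$ uniform. In (S), averaging over the orthogonal group of $W$ does the same for $H'$ and $\pi_W\Pi P$. In (LS), translate $Q$ by a random vector with distribution $H'$, and $Q'$ by one with distribution $\pi_W\Pi P$. This replaces both of these distributions by their convolution, and leaves $H$ and $\pi_V\Pi P'$ unchanged.

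In either case $Q$ and $Q'$ have become the two limits in (5), which is impossible. So the profile is feasible. Since $b<1$ and $D$ is open, the suprema defining $b$ are not attained. Hence $D\subset\mathcal D_b$, and it remains to enlarge the profile to a maximal one. $\square$

**Proof of Theorem 4.** We start with (b). If the t functional of a distribution is $(0,I)$, then (3) and its trace give $E[yy^\top/(\nu+|x|^2)]=I_N/(q+\nu)$. With $\Delta:=\operatorname{diag}(I_q,\nu)$ and $\tilde y:=\Delta^{1/2}y$, this reads
$$E\big[\tilde y\tilde y^\top/|\tilde y|^2\big]=\Delta/(q+\nu).$$
The integrand is continuous on projective space, so the identity passes to limits $Q'\in\mathcal Q$.

Multiply by the orthogonal projection onto $\Delta^{1/2}V$ and take traces. For $\dim V=r$ and $\nu\ge1$, we get $Q'(V)\le(r-1+\nu)/(q+\nu)$. If $V$ is at infinity, we get $Q'(V)\le r/(q+\nu)$. Thus $Q'(V)\le b(V)$ for the stated profile, which is maximal.

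Now let $\Pi P_k\to Q\in\mathcal D_b$. Then $T(P_k)$ exists for large $k$. Choose $g_k$ with $T(g_kP_k)=I_N$. By Lemma 7, no subsequence of $(g_k)$ tends to infinity. Hence $D(T)\supset\mathcal D_b$, and (b) follows from the last paragraph of the proof of Theorem 2 and from Theorem 3.a. Part (a) follows in the same way from $E[yy^\top/|y|^2]=I/q$.

For (c), the proof of Theorem 1 applies to $\Sigma_s$, since $\operatorname{diag}(kI_r,I_{q-r})$ has unbounded condition number. So it suffices to prove the lower bounds. The value of $\epsilon_1$ is given by Dümbgen & Tyler (2005, Theorem 6).

Let $\mathcal H$ have rank at least $j\ge2$, and take any sequence $(P_k)$ in (1). Along a subsequence, $\Pi P_k\to Q=(1-\epsilon')\Pi P+\epsilon'H$ with $\epsilon'\le\epsilon$. The limit has no atoms, so independent $x,x'\sim P_k$ differ with probability tending to one. Along a further subsequence, the lines through $y$, $y'$ and $y-y'$ converge jointly in distribution to $(X,Y,Z)$. Here $X,Y\sim Q$ are independent, and $Z\subset X+Y$ almost surely.

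Let $U$ be at infinity, with dimension $d<q$. If $Z\subset U$, then one of two events occurs:

(i) $X\subset U$ or $Y\subset U$;

(ii) $X\subset U+Y$ and $Y\subset U+X$.

Since $P$ is smooth, (i) requires at least one of $X,Y$ to come from $H$, and (ii) requires both. Thus $\Pr(Z\subset U)\le1-(1-\epsilon)^2$. If $d<j$ or $\mathcal H$ is tight, then (i) is a null event and the bound improves to $\epsilon^2$. If $d+1<j$, both events are null.

It follows that $\Pr(Z\subset U)<d/q$ for all such $U$ in two situations. The first is that $\mathcal H$ is tight, $j=q+1-r$ and $\epsilon^2<1-r/q$. The second is that $j=r\ge2$ and $\epsilon<1-\sqrt{1-r/q}$. There the case $d=r-1$ is covered by the inequality
$$\sqrt{(r-1)/q}+\sqrt{(q-r)/q}\ge1\qquad(2\le r<q).$$
In both situations $\Sigma_s(P_k)$ converges along the subsequence, by continuity of Tyler's functional. Hence $\Sigma_s$ is bounded on (1). $\square$

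**Proof of Corollary 5.** Let $T$ be as in Theorem 2. Choose a continuous $\kappa:\mathcal Q\to[0,1]$ with compact support in $\mathcal D_b\cap D(S)$ and equal to one near $\Pi P_0$. By (6), the invariant function $\lambda(Q):=\sup_g\kappa(gQ)$ is continuous on $\mathcal D_b$, and the closure of $\{\lambda>0\}$ in $\mathcal D_b$ lies in $D(S)$. The functional $\lambda S+(1-\lambda)T$, rescaled to lie in $\Theta$, has the required properties. $\square$

**Proof of Theorem 6.** Regard $T$ as a function of densities with respect to the uniform distribution on projective space, and extend it by $T(tf):=T(f)$ for $t>0$. By (C) and (P), its level sets are convex cones.

Let $B$ be the Banach space of continuous functions on projective space, and let $\mathcal C\subset B$ be the open cone of strictly positive functions. The action of $G$ on densities preserves $\mathcal C$ and is strongly continuous on $B$ and on $L^1$. Put $p:=\dim\Theta$, so that $\Theta$ is homeomorphic to $\mathbb R^p$.

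*Step 1: level sets contain flat pieces of codimension at most $p$.* For $f\in\mathcal C$, let $K_f$ be the set of $h\in B$ such that $T(f+th)=T(f)$ for all small $|t|$. By convexity, $K_f$ is a linear space.

On a small sphere about zero in any $(p+1)$-dimensional subspace of $B$, the Borsuk-Ulam theorem gives a point $h$ with $T(f+h)=T(f-h)$. Then $h\in K_f$ by convexity. Thus $K_f$ has an algebraic complement $Z$ with $\dim Z\le p$. Let $\Lambda:B\to Z$ be the projection along $K_f$.

Fix $0<\delta<\min f$. The set
$$C:=\{h\in B:\ \|h\|\le\delta,\ T(f+h)=T(f-h)=T(f)\}$$
is closed, convex and symmetric, and it spans $K_f$. Its sum with the closed unit ball of $Z$ is closed, convex, symmetric and absorbing. By Baire's theorem, this sum contains a ball of some radius $\eta>0$ about zero. Therefore $\Lambda$ is bounded, and
$$T(f+h)=T(f)\quad\text{whenever }h\in K_f\text{ and }\|h\|\le\eta.\tag{7}$$

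*Step 2: the codimension is $p$.* For $\theta$ near $\theta_0:=T(f)$, choose $g_\theta\in G$ continuously, with $g_{\theta_0}=I$ and $g_\theta\theta_0g_\theta^\top=\theta$. The map $\Lambda g_\theta^{-1}$ is close to the identity on $Z$. Hence
$$\Lambda\big(g_\theta^{-1}(f+z)-f\big)=0$$
has a unique solution $z(\theta)\in Z$. It is continuous in $\theta$, with $z(\theta_0)=0$.

By (7) and equivariance, $T(f+z(\theta))=\theta$ for $\theta$ near $\theta_0$. So $z(\cdot)$ is injective there. Invariance of domain shows that $\dim Z=p$, and that $z\mapsto T(f+z)$ is a homeomorphism between neighborhoods of $0\in Z$ and $\theta_0\in\Theta$.

*Step 3: level sets are given by bounded estimating equations.* Let $\mathcal L:=\{f\in\mathcal C:T(f)=I\}$, which is nonempty by equivariance. For $f,f'\in\mathcal L$, the space $K_{f+f'}$ contains $K_f$ and $K_{f'}$. All three have codimension $p$, so they equal one space $K$.

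Since $f\in K_f$, we have $\mathcal L\subset K\cap\mathcal C$. Within this convex set, $\mathcal L$ is closed by (C) and open by (7). Thus $\mathcal L=K\cap\mathcal C$.

Fix $f\in\mathcal L$ and its projection $\Lambda$. Suppose that $\Lambda$ is unbounded for the $L^1$ norm. Then there are $h_n\ge0$ in $B$ with $\|h_n\|_1\to0$ and $\Lambda h_n\to z$, where $0<\|z\|<\min f$. For large $n$, the functions $f+h_n-\Lambda h_n$ lie in $\mathcal L$, and they converge to $f-z$ in $L^1$. By (C), $f-z\in\mathcal L$. Hence $z\in K$, a contradiction.

So $K$ is the annihilator in $B$ of a $p$-dimensional space $\Psi\subset L^\infty$. We claim that for every density $P$,
$$T(P)=I\quad\Longleftrightarrow\quad E_P\psi=0\ \text{ for all }\psi\in\Psi.\tag{8}$$
Choose $f_n\in\mathcal C$ converging to $P$ in $L^1$. If $T(P)=I$, then $g_nf_n\in\mathcal L$ for suitable $g_n\to I$, and the equations follow in the limit. Conversely, if the equations hold, then $\Lambda f_n\to0$. So $f_n-\Lambda f_n+t_nf\in\mathcal L$ for suitable $t_n\to0$, and $T(P)=I$ by (C).

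*Step 4: the form of the equations.* The orthogonal group $O(q)$ preserves $K$ and $\Psi$. By rescaling a spherical density, we can choose $f\in\mathcal L$ invariant under $O(q)$. By averaging a bounded projection onto $K$, we can choose $Z$ invariant as well.

The local homeomorphism of Step 2 then commutes with $O(q)$, and $\Psi$ is dual to $Z$. Hence, for every closed subgroup $J$ of $O(q)$, the fixed sets of $J$ in $\Psi$ and in $\Theta$ have equal dimensions.

Let $\mathcal Y_l$ denote the spherical harmonics of degree $l$. The finite-dimensional invariant space $\Psi$ is a direct sum of copies of such spaces. In (LS), each copy has the form $\{h(|x|)Y(x/|x|):Y\in\mathcal Y_l\}$, with $h$ bounded and not almost everywhere zero. In (S), there is no radial factor. Through the coordinates $\mu$ and $\log\Sigma$, the space $\Theta$ is identified with $\mathcal Y_0\oplus\mathcal Y_1\oplus\mathcal Y_2$ in (LS), and with $\mathcal Y_2$ in (S).

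Taking $J=O(q-1)$ shows that $\Psi$ and $\Theta$ have the same number of summands. Taking $J=O(q)$ shows that they have the same number of summands of degree zero. Taking $J=\{\pm I\}$ shows that their even parts have equal dimensions, and hence so do their odd parts.

For $q\ge3$, $\dim\mathcal Y_l$ is strictly increasing in $l$, so the degrees agree. For $q=2$, the rotation group of order $l\ge3$ fixes $\mathcal Y_l$ but no nonzero element of $\mathcal Y_1\oplus\mathcal Y_2$. This excludes degrees above two, so the degrees agree again.

In (S), (8) is therefore Tyler's equation, which proves (a). In (LS), (8) takes the form (4). The remaining steps concern (LS).

*Step 5: monotonicity of $w$.* For a spherical density with radius $s$, the first two equations in (4) hold automatically. So $E\,w(\lambda s)=0$ has exactly one root $\lambda>0$, and this root depends continuously on the density.

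The pairs consisting of a spherical density and a value of $\lambda$ above its root form a connected set. Hence $E\,w(\lambda s)$ has constant sign on this set, and likewise below the root. The two signs differ, because $w$ is not almost everywhere zero and has mean zero under a positive density. Replacing $w$ by $-w$ if necessary, let the sign be positive above the root.

Let $\mathcal R$ be the cone of finite measures on $(0,\infty)$ with infinitely differentiable, compactly supported densities. For bounded $h$ and $R\in\mathcal R$, put $h_R(\tau):=\int h(\exp(\tau)s)\,R(ds)$. This is a bounded, infinitely differentiable function of $\tau$. Suppose that
$$h_R'(0)\ge0\quad\text{whenever }w_R(0)=0.\tag{9}$$
If $w_R(0)>0>w_{\tilde R}(0)$, then applying (9) to a positive combination of $R$ and $\tilde R$ gives $h'_R(0)/w_R(0)\ge h'_{\tilde R}(0)/w_{\tilde R}(0)$. Choose a constant $\gamma$ separating these two sets of ratios. Since $\mathcal R$ is invariant under dilations,
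$$h_R'(\tau)\ge\gamma\,w_R(\tau)\quad\text{for all }R\in\mathcal R\text{ and }\tau\in\mathbb R.\tag{10}$$

By the choice of sign, (9) holds for $h=w$. For $R\ne0$, the bounded function $w_R$ takes both signs. If $\gamma\ne0$, then (10) would force it to be unbounded in one direction. Thus $\gamma=0$, every $w_R$ is nondecreasing, and $w$ has a nondecreasing version with $w(0+)<0<w(\infty)$.

It follows that every bounded $h$ satisfying (9) has a nondecreasing version. For if $\gamma\ne0$, then (10) bounds $h_R'$ below by a positive constant on a half-line, which is impossible.

*Step 6: monotonicity and sign of $v$.* Consider densities invariant under $O(1)\times O(q-1)$. Put $s:=|x|$, $t:=x_1^2/s^2$ and
$$F(P):=E_P[v(s)(t-1/q)].$$
For these densities, $T(P)=I$ is equivalent to $F(P)=E_Pw(s)=0$.

Given such a $P$ with $T(P)=I$, and given $\tau>0$, let $g_\tau:=\exp(\kappa)\operatorname{diag}(\exp(\tau),1,\dots,1)$, where $\kappa$ is determined by $E_{g_\tau P}\,w(s)=0$. By Step 5, $\kappa$ is unique, is continuous in $(P,\tau)$, and lies in $[-\tau,0]$.

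Since $T(g_\tau P)\ne I$, we have $F(g_\tau P)\ne0$. The set of pairs $(P,\tau)$ is convex, so the sign of $F(g_\tau P)$ is constant. Replacing $v$ by $-v$ if necessary, let it be positive.

Let $(s,t)$ have distribution $R_1\otimes\alpha_1+R_2\otimes\alpha_2$. Here $R_1,R_2\in\mathcal R$ have total mass one and satisfy $w_{R_1}(0)+w_{R_2}(0)=0$, while $\alpha_1,\alpha_2$ are probability densities on $(0,1)$ with mean $1/q$. Then $T(P)=I$.

The map $g_\tau$ adds $\kappa+\tau t+O(\tau^2)$ to $\log s$, and it adds $2\tau t(1-t)+O(\tau^2)$ to $t$. Therefore
$$0<F(g_\tau P)=\tau\sum_{i=1}^2\Big(v'_{R_i}(0)\operatorname{Var}_{\alpha_i}(t)+2v_{R_i}(0)\,E_{\alpha_i}[t(1-t)]\Big)+O(\tau^2).$$
So the sum is nonnegative. Let $\alpha_1$ tend to the distribution on $\{0,1\}$ with mean $1/q$, and let $\alpha_2$ tend to the point mass at $1/q$. We obtain
$$v'_{R_1}(0)+2v_{R_2}(0)\ge0\quad\text{whenever }w_{R_1}(0)+w_{R_2}(0)=0.\tag{11}$$

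With $R_2=0$, this is (9) for $h=v$. So $v$ has a nondecreasing version.

Next take $R_2\ne0$ supported where $w<0$. Let $R_1$ be a dilation of a fixed nonzero element of $\mathcal R$, multiplied by the constant that makes the constraint in (11) hold. As the dilation factor tends to infinity, this constant stays bounded and $v'_{R_1}(0)\to0$. Hence $v_{R_2}(0)\ge0$, and so $v(0+)\ge0$. Thus $0\le v\le v(\infty)$, with $v(\infty)>0$.

*Step 7: the profile.* The bound is trivial for $r=q$. Let $r<q$, let $P$ be a density, and let $0<\epsilon<\epsilon_r(P)$. With $g_k$ as in (5), put $P_k:=(1-\epsilon)P+\epsilon g_kP$. Along a subsequence, $T(P_k)$ converges in $\Theta$.

After standardization by $T(P_k)$, the contaminating observations tend to infinity in probability, and their directions approach an $r$-dimensional subspace. Multiply the second equation in (4) by the orthogonal projection onto this subspace, take traces, and let $k\to\infty$. Since $0\le v\le v(\infty)$,
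$$\epsilon\,v(\infty)\,(1-r/q)\ \le\ (1-\epsilon)\,v(\infty)\,r/q.$$
Hence $\epsilon\le r/q$. $\square$
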